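\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{protocol}[theorem]{Protocol}

\newcommand{\eps}{\varepsilon}
\newcommand{\oo}{\{-1,1\}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ac}{\mathsf{A}}
\newcommand{\Bc}{\mathsf{B}}
\newcommand{\Dc}{\mathsf{D}}
\newcommand{\Ec}{\mathsf{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\out}{\mathrm{out}}

\title{A Short Proof that Differentially Private Inner Product\\ Implies Key Agreement}
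\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two parties who estimate the inner product of their $n$-bit databases under differential privacy must accept an error of about $\sqrt n$, unless they use cryptography. Haitner, Mazor, Silbak and Tsfadia [STOC '22] showed that this cryptography has to be of the public-key kind: every computationally private protocol with non-trivial accuracy yields key agreement.

We give a short proof of their theorem in its full range of parameters. We show that an eavesdropper cannot tell a randomized inner product of the databases from a small shift of it. The argument is a telescoping sum that cycles through the four values of one pair of input bits, and it uses no reconstruction attack. It also allows the privacy parameter $\delta$ to be $1/\sqrt n$ instead of $1/n^2$, and removes the requirement that the error parameter be at least $\log n$.
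\end{abstract}

\section{Introduction}

Differential privacy limits how much the result of a computation may depend on any one record.

\begin{definition}[Differential privacy \cite{DMNS06}]\label{def:dp}
A randomized function $f$ is $(\eps,\delta)$-\emph{differentially private} (DP) if
\[
\Pr[\Dc(f(w))=1]\le e^{\eps}\cdot\Pr[\Dc(f(w'))=1]+\delta
\]
for every test $\Dc$ and all inputs $w,w'$ at Hamming distance one.
\end{definition}

In the two-party setting, party $\Ac$ holds $x\in\oo^n$ and party $\Bc$ holds $y\in\oo^n$. A basic task is to estimate the inner product $\ip{x,y}$, or equivalently the Hamming distance. For constant $\eps$, a trusted server can do so privately with constant error. McGregor et al.\ \cite{MMPRTV10} showed that without a server the error must be $\widetilde\Omega(\sqrt n)$.

\paragraph{Computational differential privacy (CDP).}
If Definition~\ref{def:dp} is imposed only on efficient tests \cite{BNO08,MPRV09}, secure computation can replace the server. Vadhan \cite{Vad17} asked which assumptions are needed for gains of this sort. For the inner product, Haitner, Mazor, Silbak and Tsfadia \cite{HMST22} proved that key agreement is needed. Their main theorem gives a constant $c$ such that any $\eps$-CDP protocol whose error is at most $\ell$ with probability $c\,e^{c\eps}\ell/\sqrt n$, for some $\ell\ge\log n$, implies key agreement. For constant $\eps$ and uniform inputs, this probability is within a constant factor of what the constant estimate $0$ achieves. Their proof takes more than thirty-five pages.

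\subsection{Our Results}

We give a short proof of the following slightly stronger statement.

\begin{theorem}[Main result, informal]\label{thm:intro}
Suppose that an $(\eps,1/\sqrt n)$-CDP protocol estimates the inner product of two uniform vectors in $\oo^n$ to within $\ell\ge1$, with probability at least $2^{20}e^{2\eps}\ell/\sqrt n$. Then key agreement exists.
\end{theorem}

As in \cite{HMST22}, privacy is needed only against an external observer who sees the transcript, the estimate is part of the transcript, and the construction is uniform and black-box. The same proof gives the information-theoretic form of the theorem, for channels whose inputs form a strong Santha--Vazirani source. We thus recover Theorems 1.3, 4.1 and 4.12 of \cite{HMST22}, which assume $\ell\ge\log n$ and $\delta\le1/n^2$. Their condenser with seed-dependent leakage (Theorem 1.5 there) follows too, without its $\log n$ loss. We do not reprove their reconstruction attack (Theorem 1.6 there), which the main theorem no longer needs.

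\paragraph{What is simpler.}
The original proof has three main parts.
\begin{enumerate}
\item It reconstructs most bits of a vector from rarely correct estimates of its inner products \cite[Section 6]{HMST22}. We reconstruct nothing, and use a triangle inequality instead (Claim~\ref{clm:walk}).
\item It recognizes the executions on which reconstruction works while one input bit is missing. This takes an auxiliary Laplace mechanism, two threshold searches, and a coupling with an idealized distinguisher \cite[Sections 4 and 5]{HMST22}. Our inequality holds for every execution, so we simply take expectations.
\item It reduces the key to one bit by hashing and the Goldreich--Levin theorem, and applies a combiner over all scales \cite[Sections 4 and 7]{HMST22}. Our protocol outputs one bit directly.
\end{enumerate}
Both proofs end with standard amplification of single-bit key agreement with constant parameters. Apart from elementary probability, the only result we use without proof is Yao's XOR lemma, inside that last step.

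\subsection{Additional Related Work}

Several ingredients come from \cite{HMST22}. These are the exchange of complementary random halves of $x$ and $y$, Proposition~\ref{prop:private}, and the use of the fact that a typical seed coordinate has little effect. The idea of comparing the four values of $(x_i,y_i)$, when each flip is invisible on half of the seeds, is also theirs (Claim 2.3 there). They use it to show that a reconstruction algorithm must fail on one of the four values. Our new step is to traverse these values as a cycle along which a shift accumulates.

Haitner, Mazor, Silbak, Tsfadia and Yan \cite{HMSTY25} derive oblivious transfer from a private inner-product protocol, by a proof they describe as conceptually simpler than that of \cite{HMST22}. They need error $O(n^{1/6})$, confidence $0.999$, and privacy against the parties, so their result does not imply the theorem considered here. Our privacy test is close to the one behind their Lemma 2.3, which also measures the effect of one seed coordinate on the adversary. Keeping a masked bit only when it passes a consistency check is a form of Maurer's advantage distillation \cite{Mau93}.

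\subsection{Open Questions}

For protocols that are private against the parties, \cite{HMSTY25} ask whether oblivious transfer is necessary for errors between $n^{1/6}$ and $\sqrt n$. Our argument does not settle this. We also have not determined the best dependence on $\eps$ in Theorem~\ref{thm:intro}.

\subsection{Paper Organization}

Section~\ref{sec:tech} outlines the proof and Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:ka} derives the main theorem from a lemma on shifts, which is proved in Section~\ref{sec:shift}. Appendix~\ref{sec:app} recalls the amplification step.

\section{Our Technique}\label{sec:tech}

In this overview $\eps$ is a constant.

\subsection{Sending a Bit as a Shift}

By the pigeonhole principle, the error of the protocol takes some single value with probability $p\gg1/\sqrt n$. Subtracting this value makes the estimate exact with probability $p$. The parties choose a public seed $r\in\oo^n$, and publish $x_i$ where $r_i=1$ and $y_i$ where $r_i=-1$. When the estimate is exact, each of them can compute
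\[
u=\sum_i r_ix_iy_i .
\]
To send a bit $b$, party $\Ac$ publishes a random $m\le M$ and the number $u+8mb$. Party $\Bc$ accepts if this number exceeds its own value of $u$ by $0$ or by $8m$. Accidental acceptance has probability at most $1/M$, so it suffices to take $M=O(1/p)\ll\sqrt n$. It remains to show that an eavesdropper distinguishes $u$ from $u+8m$ with advantage only $O(m/\sqrt n)$.

\subsection{Why Shifts Are Hidden}

Fix $i$, and rotate the pair $(x_i,y_i)$ by quarter turns:
\[
(1,1)\to(-1,1)\to(-1,-1)\to(1,-1)\to(1,1).
\]
Each turn flips one bit. On the half of the seeds that keep this bit hidden, the turn leaves the published data unchanged and \emph{increases} $u$ by $2$. Four turns restore the inputs, but they accumulate a shift of $8$.

Consecutive turns use opposite values of $r_i$. Hence the eavesdropper can notice the shift only if, at one of the four corners, its output is correlated with $r_i$. At the true inputs this correlation is $O(1/\sqrt n)$ for an average $i$, as it is for any bounded function of $r$. The magnitude of the correlation is non-negative and can be estimated efficiently, so privacy extends the bound, in expectation, to the other three corners.

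\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $w=(x,y)\in\oo^{2n}$, and $w^{(j)}$ for $w$ with its $j$th bit flipped. For $r\in\oo^n$, the sets $r^+$ and $r^-$ consist of the indices with $r_i=1$ and $r_i=-1$, and $x_{r^+}$ is the restriction of $x$ to $r^+$. All objects may depend on a security parameter $\kappa$.

We treat two settings together. In the \emph{information-theoretic} setting, every randomized function is called \emph{admissible}. In the \emph{computational} setting, the admissible algorithms are the polynomial-size randomized circuit families, as in the definition of CDP in \cite{HMST22}. There, $n$ and all transcript lengths are polynomially bounded, and inequalities about admissible algorithms are asserted for all large $\kappa$. The threshold on $\kappa$ depends only on the size bound, since otherwise we could choose a violating circuit for infinitely many $\kappa$. We may therefore hardwire values into an algorithm and average over them.

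\subsection{Channels and Differential Privacy}

\begin{definition}[Channels]\label{def:channel}
A \emph{channel} of size $n$ is a random triple $(X,Y,T)$ with $W=(X,Y)\in\oo^{2n}$. A call to it draws a fresh sample, hands $X$ to $\Ac$ and $Y$ to $\Bc$, and publishes $T$, which includes an estimate $\out(T)$. The channel is
\begin{itemize}
\item \emph{$(\ell,\beta)$-accurate} if $\Pr[|\out(T)-\ip{X,Y}|\le\ell]\ge\beta$;
\item \emph{$(\eps,\delta)$-private} if for every admissible $\Dc$ and all $j\in[2n]$,
\begin{equation}\label{eq:private}
\Pr[\Dc(W^{(j)},T)=1]\le e^{\eps}\Pr[\Dc(W,T)=1]+\delta .
\end{equation}
\end{itemize}
\end{definition}

The variable $W$ is an \emph{$e^{-\eps}$-strong Santha--Vazirani (SV) source} if $\Pr[W=w]\le e^{\eps}\Pr[W=w^{(j)}]$ for all $w$ and $j$. The uniform distribution is the case $\eps=0$.

\begin{proposition}\label{prop:private}
Let $W$ be an $e^{-\eps_2}$-strong SV source, and let $f$ be $(\eps_1,\delta)$-DP against admissible tests. Then the channel $(W,f(W))$ is $(\eps_1+\eps_2,\delta)$-private.
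\end{proposition}
\begin{proof}
For every $w$, the test $\Dc(w^{(j)},\cdot)$ gives
\[
\Pr[\Dc(w^{(j)},f(w))=1]\le e^{\eps_1}\Pr[\Dc(w^{(j)},f(w^{(j)}))=1]+\delta .
\]
Average over $w\gets W$, and use $\Pr[W=w]\le e^{\eps_2}\Pr[W=w^{(j)}]$ in the first term on the right.
\end{proof}

\subsection{Key Agreement}

Consider a protocol without private inputs in which the parties output bits $O_\Ac$ and $O_\Bc$. It has \emph{agreement} $\alpha$ if $\Pr[O_\Ac=O_\Bc]\ge\alpha$. It has \emph{leakage} $\lambda$ if every admissible algorithm guesses $O_\Ac$ from the transcript with probability at most $\lambda$. It is a \emph{key agreement} if it has agreement $1-2^{-\kappa}$ and leakage $1/2+2^{-\kappa}$. In the computational setting we ask instead for leakage $1/2+\kappa^{-a}$ for every constant $a$.

The next theorem is the polarization technique of Sahai and Vadhan \cite{SV03}; see \cite{Hol05,HR05} for sharper results. Appendix~\ref{sec:app} includes a proof.

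\begin{theorem}[Amplification]\label{thm:amp}
There is a polynomial-time oracle-aided protocol that, in both settings, turns any protocol with agreement $0.9$ and leakage $0.65$ into a key agreement.
\end{theorem}

\subsection{A Basic Probability Bound}

\begin{fact}\label{fact:level1}
For $F\colon\oo^n\to[0,1]$ and uniform $r$, we have $\sum_i|\Ex[r_iF(r)]|\le\sqrt n/2$.
\end{fact}
\begin{proof}
For suitable signs $\sigma_i$, the sum equals $\Ex[(F(r)-\frac12)\sum_i\sigma_ir_i]\le\frac12\Ex|\sum_i\sigma_ir_i|\le\sqrt n/2$.
\end{proof}

\section{Key Agreement from a Private Inner-Product Channel}\label{sec:ka}

\begin{theorem}[Main theorem]\label{thm:main}
There is an oracle-aided protocol $\Lambda$, running in time $\mathrm{poly}(\kappa,n)$, with the following property in both settings. If a channel $C$ of size $n$ is $(\eps,1/\sqrt n)$-private and $(\ell,\,2^{20}e^{2\eps}\ell/\sqrt n)$-accurate for some $\eps\ge0$ and $\ell\ge1$, then $\Lambda^C$ is a key agreement.
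\end{theorem}

The protocol $\Lambda$ is not given $\eps$ or $\ell$. To obtain Theorem~\ref{thm:intro}, let the parties run the CDP protocol on uniform inputs $X,Y$, and let $T$ be its transcript. This channel is private by Proposition~\ref{prop:private} with $\eps_2=0$. The same proposition with general $\eps_2$ gives the version for SV sources, with $\eps=\eps_1+\eps_2$.

Let $o(t)$ be the integer in $[-n,n]$ nearest to $\out(t)$. Define the error, the published data and the randomized inner product by
\[
\Delta(w,t)=o(t)-\ip{x,y},\qquad v(w,r)=(r,x_{r^+},y_{r^-}),\qquad u(w,r)=\sum_{i}r_ix_iy_i .
\]
For a sample $(W,T)$ of the channel and an independent uniform $R\in\oo^n$, put $\Delta=\Delta(W,T)$, $V=(T,v(W,R))$ and $U=u(W,R)$.

\begin{protocol}[$\Pi^C=(\Ac,\Bc)$]\label{prot}\leavevmode

\noindent Oracle: a channel $C$ of size $n$.

\noindent Operation:
\begin{enumerate}
\item The parties call $C$ $n$ times and publish their outputs. Let $k$ be the most frequent error in these calls (the smallest, in case of a tie), and let $\hat p$ be its relative frequency. Let $M$ be the least power of two that is at least $50/\hat p$.
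\item They repeat the following round until $\Bc$ accepts. After $n$ rejections, both output $0$.
\begin{enumerate}
\item They call $C$ and obtain $x$, $y$ and $t$.
\item $\Ac$ samples $r\gets\oo^n$ and sends $r$ and $x_{r^+}$. $\Bc$ replies with $y_{r^-}$.
\item $\Ac$ sets $u_\Ac=(o(t)-k)-2\ip{x_{r^-},y_{r^-}}$, and $\Bc$ sets $u_\Bc=2\ip{x_{r^+},y_{r^+}}-(o(t)-k)$.
\item $\Ac$ samples $b\gets\{0,1\}$ and $m\gets[M]$, and sends $m$ and $s=u_\Ac+8mb$.
\item If $s=u_\Bc+8mb'$ for some $b'\in\{0,1\}$, then $\Bc$ announces acceptance, $\Ac$ outputs $b$, and $\Bc$ outputs $b'$. Otherwise $\Bc$ announces rejection.
\end{enumerate}
\end{enumerate}
\end{protocol}

Privacy enters the analysis only through the following lemma.

\begin{lemma}[Shifts are hidden]\label{lem:shift}
Let the channel be $(\eps,1/\sqrt n)$-private, and let $m\in[n]$. Let $\cK\subseteq\mathbb Z$ be an interval, let $\cK'=\cK+\{-2,0,2\}$, and let $q=\Pr[\Delta\in\cK']$. Then every admissible $\Ec$ with output in $\{0,1\}$ satisfies
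\[
\Bigl|\Ex\bigl[\one_{\Delta\in\cK}\cdot\bigl(\Ec(V,U+8m)-\Ec(V,U)\bigr)\bigr]\Bigr|\le\frac{20e^{2\eps}(mq+1)}{\sqrt n}.
\]
\end{lemma}

We defer its proof to Section~\ref{sec:shift}, and first deduce the theorem.

\paragraph{Proving Theorem~\ref{thm:main}.}
\begin{proof}
By Theorem~\ref{thm:amp}, it suffices to show that $\Pi^C$ has agreement $0.9$ and leakage $0.65$. Let $p_d=\Pr[\Delta=d]$ and $p=\max_dp_d$. An estimate within distance $\ell$ has $|\Delta|\le\ell+1/2$, and at most $4\ell$ integers satisfy this bound. Hence
\begin{equation}\label{eq:p}
p\ge2^{18}e^{2\eps}/\sqrt n .
\end{equation}

\emph{The parameters.} The relative frequency of an error $d$ in Step 1 has mean $p_d$ and variance at most $p_d/n$. By Chebyshev's inequality and a union bound, all frequencies are within $p/4$ of their means, except with probability $16/(np^2)\le0.01$. When they are, $3p/4\le\hat p\le5p/4$, and
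\begin{equation}\label{eq:good}
p_k\ge p/2,\qquad 40/p\le M\le134/p\le n .
\end{equation}

\emph{Agreement.} Fix an outcome of Step 1 that satisfies \eqref{eq:good}. In each round,
\[
u_\Ac=U+(\Delta-k)\qquad\text{and}\qquad u_\Bc=U-(\Delta-k).
\]
If $\Delta=k$, then $\Bc$ accepts and $b'=b$. So all rounds are rejected with probability at most $(1-p/2)^n\le0.01$. If $\Delta\ne k$, acceptance requires $8m=|u_\Ac-u_\Bc|$, which has probability at most $1/M$ over $m$. Thus an accepted round has $\Delta\ne k$ with probability at most $1/(Mp_k)\le0.05$.

Let $G$ be the event that \eqref{eq:good} holds and the execution ends with a round in which $\Delta=k$. We have shown that $\Pr[G]\ge0.93$, and that the parties agree on $G$.

\emph{Leakage.} Condition on $G$, on the transcript preceding the last round, and on the value $m$ of that round. In that round, $(W,T)$ is then a sample of $C$ conditioned on $\Delta=k$, while $R$ and $b$ are uniform and independent. The part of the transcript that is not fixed is $(V,U+8mb)$. Given an eavesdropper, hardwire the fixed part to obtain an admissible $\Ec$. Its probability of guessing $b$ is
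\[
\frac12+\frac1{2p_k}\,\Ex\bigl[\one_{\Delta=k}\cdot\bigl(\Ec(V,U+8m)-\Ec(V,U)\bigr)\bigr].
\]
Apply Lemma~\ref{lem:shift} with $\cK=\{k\}$. By the maximality of $p$ we have $q\le3p$, so $mq\le402$. By \eqref{eq:good} and \eqref{eq:p}, the probability above is at most
\[
\frac12+\frac{20\cdot403\cdot e^{2\eps}}{p\sqrt n}\le\frac12+\frac1{32}.
\]
The leakage is therefore at most $1/2+1/32+0.07<0.65$.
\end{proof}

\section{Hiding Shifts of the Randomized Inner Product}\label{sec:shift}

In this section we prove Lemma~\ref{lem:shift}. For an input $w$, a transcript $t$ and $j\in\{0,\dots,4m\}$, define
\begin{gather*}
F_{w,j}(r)=\Pr\bigl[\Ec\bigl((t,v(w,r)),\,u(w,r)+2j\bigr)=1\bigr],\\
P(w,j)=\Ex_r[F_{w,j}(r)],\qquad\gamma_i(w,j)=\Ex_r[r_iF_{w,j}(r)].
\end{gather*}
Here the probability is over the coins of $\Ec$, the seed $r$ is uniform, and the dependence on $t$ is suppressed. These quantities are defined whether or not $(w,t)$ is in the support of the channel. Let
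\[
L_i(w,t)=2\sum_{j=0}^{4m}|\gamma_i(w,j)|,\qquad
S_i(w,t)=\one_{\Delta(w,t)\in\cK'}\cdot\min\{1,L_i(w,t)\}.
\]
Finally, let $\cQ_i(w)$ be the set of four inputs that agree with $w$ outside $x_i$ and $y_i$.

The lemma follows from two claims. The first holds pointwise, and the second uses privacy.

\begin{claim}\label{clm:walk}
For all $w$, $t$ and $i\in[n]$, we have $|P(w,4m)-P(w,0)|\le\sum_{w'\in\cQ_i(w)}L_i(w',t)$.
\end{claim}

\begin{claim}\label{clm:corners}
For all $i\in[n]$, we have $\Ex\bigl[\sum_{w'\in\cQ_i(W)}S_i(w',T)\bigr]\le4e^{2\eps}\bigl(\Ex[S_i(W,T)]+4/\sqrt n\bigr)$.
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
If $\Delta(w,t)\in\cK$, then $\Delta(w',t)\in\cK'$ for all $w'\in\cQ_i(w)$. Also $|P(w,4m)-P(w,0)|\le1$. So Claim~\ref{clm:walk} gives, for every $i$,
\[
\one_{\Delta(w,t)\in\cK}\cdot|P(w,4m)-P(w,0)|\le\sum_{w'\in\cQ_i(w)}S_i(w',t).
\]
Take expectations over the channel. By Claim~\ref{clm:corners}, the quantity in the lemma is at most $4e^{2\eps}(\Ex[S_i(W,T)]+4/\sqrt n)$ for every $i$.

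By Fact~\ref{fact:level1}, $\frac1n\sum_iL_i(w,t)\le(4m+1)/\sqrt n\le5m/\sqrt n$ for all $w$ and $t$. Hence some $i$ has $\Ex[S_i(W,T)]\le5mq/\sqrt n$, and the lemma follows.
\end{proof}

\paragraph{Proving Claim~\ref{clm:walk}.}
\begin{proof}
Let $\rho$ be the quarter turn that replaces $(x_i,y_i)$ by $(-y_i,x_i)$ and fixes the other bits. It flips $x_i$ if $x_iy_i=1$, and it flips $y_i$ if $x_iy_i=-1$. Its fourth power is the identity.

Put $\sigma=-x_iy_i$, and consider a seed with $r_i=\sigma$. The flipped bit is then the one that $v$ omits, and the term $r_ix_iy_i$ changes from $-1$ to $1$. That is,
\[
v(\rho w,r)=v(w,r)\qquad\text{and}\qquad u(\rho w,r)=u(w,r)+2 .
\]
So $F_{w,j}$ and $F_{\rho w,j-1}$ coincide on the half-cube $\{r:r_i=\sigma\}$. The mean of a function $F$ on this half-cube is $\Ex_r[(1+\sigma r_i)F(r)]$. Equating the two means gives
\[
P(w,j)+\sigma\gamma_i(w,j)=P(\rho w,j-1)+\sigma\gamma_i(\rho w,j-1).
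\]
Thus for every $w$ and every $j\ge1$,
\[
|P(w,j)-P(\rho w,j-1)|\le|\gamma_i(w,j)|+|\gamma_i(\rho w,j-1)| .
\]
Sum this inequality along the path
\[
(w,4m),\ (\rho w,4m-1),\ (\rho^2w,4m-2),\ \dots,\ (\rho^{4m}w,0)=(w,0).
\]
Its points are distinct elements of $\cQ_i(w)\times\{0,\dots,4m\}$, and each is counted at most twice.
\end{proof}

\paragraph{Proving Claim~\ref{clm:corners}.}
\begin{proof}
We first approximate $S_i$ by an admissible test $\Dc$. Let $N$ be the least power of two that is at least $100m^2n$. On input $(w,t)$, the test estimates each $\gamma_i(w,j)$ by averaging $N$ independent samples of $r_i\cdot\Ec((t,v(w,r)),u(w,r)+2j)$. It substitutes the estimates into the formula for $S_i(w,t)$, and accepts with the resulting probability. Each estimate has expected absolute error at most $1/\sqrt N$. Hence, for all $w$ and $t$,
\begin{equation}\label{eq:approx}
\bigl|\Pr[\Dc(w,t)=1]-S_i(w,t)\bigr|\le\frac{2(4m+1)}{\sqrt N}\le\frac1{\sqrt n}.
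\end{equation}

Let $W'$ be $W$ with a fixed subset of the two bits $X_i,Y_i$ flipped. A test preceded by a flip is again admissible, so at most two applications of \eqref{eq:private} give
\[
\Pr[\Dc(W',T)=1]\le e^{2\eps}\bigl(\Pr[\Dc(W,T)=1]+2/\sqrt n\bigr).
\]
By \eqref{eq:approx}, $\Ex[S_i(W',T)]\le e^{2\eps}(\Ex[S_i(W,T)]+4/\sqrt n)$. Now sum over the four subsets.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The lemma also gives the condenser mentioned in the introduction.

\begin{corollary}[Condensing with seed-dependent leakage]
For an $(\eps,1/\sqrt n)$-private channel, every admissible $g$ satisfies $\Pr[g(V)=U]\le40e^{2\eps}/\sqrt n$. In particular, if $W$ is an $e^{-\eps}$-strong SV source, then no function guesses $U$ from $(R,X_{R^+},Y_{R^-})$ with higher probability.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:shift} with $\cK=\mathbb Z$, $m=1$ and $\Ec(V,s)=\one_{s>g(V)}$. The expectation there equals $\Pr[U\le g(V)<U+8]$. For the second statement, take $T$ to be constant.
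\end{proof}

\begin{thebibliography}{99}

\bibitem{BNO08} A.~Beimel, K.~Nissim and E.~Omri. Distributed private data analysis: Simultaneously solving how and what. In \emph{CRYPTO}, 2008.

\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{GNW95} O.~Goldreich, N.~Nisan and A.~Wigderson. On Yao's XOR-Lemma. ECCC TR95-050, 1995; revised 2010.

\bibitem{HMST22} I.~Haitner, N.~Mazor, J.~Silbak and E.~Tsfadia. On the complexity of two-party differential privacy. In \emph{STOC}, 2022. Numbering follows the full version, arXiv:2108.07664.

\bibitem{HMSTY25} I.~Haitner, N.~Mazor, J.~Silbak, E.~Tsfadia and C.~Yan. Computationally differentially private inner-product protocols imply oblivious transfer. In \emph{CRYPTO}, 2025. Numbering follows the full version, arXiv:2502.15629.

\bibitem{Hol05} T.~Holenstein. Key agreement from weak bit agreement. In \emph{STOC}, 2005.

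\bibitem{HR05} T.~Holenstein and R.~Renner. One-way secret-key agreement and applications to circuit polarization and immunization of public-key encryption. In \emph{CRYPTO}, 2005.

\bibitem{Mau93} U.~Maurer. Secret key agreement by public discussion from common information. \emph{IEEE Transactions on Information Theory}, 39(3), 1993.

\bibitem{MMPRTV10} A.~McGregor, I.~Mironov, T.~Pitassi, O.~Reingold, K.~Talwar and S.~Vadhan. The limits of two-party differential privacy. In \emph{FOCS}, 2010.

\bibitem{MPRV09} I.~Mironov, O.~Pandey, O.~Reingold and S.~Vadhan. Computational differential privacy. In \emph{CRYPTO}, 2009.

\bibitem{SV03} A.~Sahai and S.~Vadhan. A complete problem for statistical zero knowledge. \emph{Journal of the ACM}, 50(2), 2003.

\bibitem{Vad17} S.~Vadhan. The complexity of differential privacy. In \emph{Tutorials on the Foundations of Cryptography}. Springer, 2017.

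\end{thebibliography}

\appendix
\section{Missing Proofs}\label{sec:app}

We recall the standard proof of Theorem~\ref{thm:amp}. Write bits as signs. A sign $O$ is \emph{$\beta$-hidden} given $T$ if $\Ex[O\cdot\Ec(T)]\le\beta$ for every admissible $\Ec$ with output in $\oo$.

\begin{theorem}[Yao's XOR lemma, in Levin's form; see \cite{GNW95}]\label{thm:xor}
Let $O$ be $\beta$-hidden given $T$, for a constant $\beta<1$. Let $(O_1,T_1),\dots,(O_d,T_d)$ be independent copies of $(O,T)$, with $d$ polynomially bounded. In the computational setting, $\prod_jO_j$ is $(\beta^d+\kappa^{-a})$-hidden given $(T_1,\dots,T_d)$, for every constant $a$.
\end{theorem}

In the information-theoretic setting the product is $\beta^d$-hidden. Indeed, the best correlation is $\Ex\bigl|\Ex[O\mid T]\bigr|$, which is multiplicative over independent copies.

\begin{proof}[Proof of Theorem~\ref{thm:amp}]
Initially $\Ex[O_\Ac O_\Bc]\ge0.8$, and $O_\Ac$ is $0.3$-hidden given the transcript. Let $d=\lceil\log_2\kappa\rceil+5$ and $N=\lceil4\kappa/0.64^d\rceil=O(\kappa^2)$. We apply three transformations, each to the result of the previous one.
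\begin{enumerate}
\item Run $d$ copies, and let each party multiply its outputs. Now $\Ex[O_\Ac O_\Bc]\ge0.8^d$. Since $0.3^d$ is inverse polynomial, the XOR lemma shows that $O_\Ac$ is $(2\cdot0.3^d)$-hidden.

\item Run $N$ copies. Party $\Ac$ outputs a uniform sign $O$ and sends $O\cdot O_{\Ac,j}$ for every copy $j$. Party $\Bc$ outputs the majority of the signs $O\cdot O_{\Ac,j}O_{\Bc,j}$. By Hoeffding's inequality, they disagree with probability at most $\exp(-N\cdot0.64^d/2)\le e^{-2\kappa}$.

An eavesdropper's correlation with $O$ is half the difference between its means for $O=1$ and for $O=-1$. Negate the $N$ messages one at a time. After the other copies are fixed, each step contributes a term
\[
\tfrac12\,\Ex[\Dc(T,O_\Ac)-\Dc(T,-O_\Ac)]=\Ex[O_\Ac\cdot\tau\,\Dc(T,\tau)]\le2\cdot0.3^d,
\]
where $(T,O_\Ac)$ comes from one copy, $\Dc$ is admissible with output in $\oo$, and $\tau$ is a uniform sign. The total is at most $2N\cdot0.3^d\le10\kappa\cdot2^{-d}<1/2$. So $O$ is $1/2$-hidden.

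\item Run $\kappa$ copies and multiply the outputs. The parties disagree with probability at most $\kappa e^{-2\kappa}\le2^{-\kappa}$. The XOR lemma with $\beta=1/2$ gives the required leakage in both settings.\qedhere
\end{enumerate}
\end{proof}

\end{document}
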